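# The minimax exponent for many Laplace–Beltrami eigenvalues without a spectral gap, for $d\ge4$ and unrestricted codimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ points be drawn independently and uniformly from an unknown closed submanifold of $\mathbb R^p$ with dimension $d\ge4$, volume one and reach bounded below. Wahl's analysis of Laplacian Eigenmaps controls the first $n$ Laplace–Beltrami eigenvalues simultaneously, without a spectral gap and with constants free of $p$. We determine how far bounds of this kind can be improved by any method. For $2\le J\le n^2$, the smallest relative error for the first $J$ eigenvalues that can be guaranteed uniformly in $p$ is, up to powers of $\log n$,
$$n^{-2/d}\big((J\wedge j_*)^{1-1/d}/n\big)^{2/(d+4)},\qquad j_*=n^{(2d+4)/(2d+3)}.$$
The upper bound holds for every $p$, and the lower bound for $p\ge n^6$. For the lower bound, we hide a spiked random matrix in the spectrum of a wrinkled sphere, and we compare two Gaussian mixtures by means of a Langevin equation with a complex coupling constant.

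## 1 Introduction

### 1.1 Motivation

Laplacian Eigenmaps [BN] use the spectrum of a graph built on a point cloud in place of the spectrum of the manifold from which the points were drawn. This raises the question of how many eigenvalues a sample of size $n$ determines, and how accurately.

Convergence rates for a fixed number of eigenvalues can be found in [CW] and the references therein. Wahl [W] proved a non-asymptotic bound for all indices $j\le n$ that needs no spectral gap. Later work includes higher-order expansions for kernel matrices that are explicit in index and multiplicity [SW], variance bounds under a relative gap condition [Di], and first-order expansions [BP].

Lower bounds have been studied when the sampling density is unknown. García Trillos, Li and Venkatraman [GLV] found the rate $n^{-2/(d+4)}$ for eigenpairs under a $C^2$ density. Chaubet and Divol [CD] found the rates for eigenvalues and eigenfunctions of weighted Laplace operators. These lower bounds come from perturbing the density, so they do not apply to the uniform samples of [W], where only the manifold is unknown.

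Here we find the optimal dependence on both $n$ and the number of eigenvalues for uniform samples, up to logarithms, when $d\ge4$ and the codimension is unrestricted. The dependence on the number of eigenvalues comes from large multiplicities, which a gap-free bound has to allow.

### 1.2 Manifolds of bounded reach

Fix $d\ge4$. Let $\mathbb S\subset\mathbb R^{d+1}$ be the round sphere of volume one, let $R_d$ be its radius, and fix $0<\tau<R_d$. Let $\mathbb M_p$ be the class of closed smooth $d$-dimensional submanifolds of $\mathbb R^p$ with volume one and reach at least $\tau$. For $\mathcal M\in\mathbb M_p$, let $0=\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $H=-\Delta$.

**Assumption 1.** The observations $X_1,\dots,X_n$ are independent and uniformly distributed on some $\mathcal M\in\mathbb M_p$.

Corollary 1 of [W] states that if $\log n\le cnt^{d/2}$, then with high probability the Gaussian graph Laplacian satisfies
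$$|\lambda_j(\mathscr L_{w_t})-\mu_j|\le C\Big(\sqrt{\tfrac{\log n}{nt^{d/2+2}}}+\mu_jt\log^2(e/t)+(\mu_j^2\vee1)t\Big),\qquad j\le n.\tag{1.1}$$
With the best $t$ for the index $j$, the relative error is $(j/n)^{2/(d+8)}$ up to logarithms.

The proof of (1.1) applies uniformly over $\mathbb M_p$. Its conditions (C1), (C3) and (C5) follow from the reach bound. Its condition (C4) is needed only to compare the heat kernel $k_t$ with the geodesic Gaussian kernel $g_t$. For this, the near-diagonal bound $|k_t-g_t|\le C(d_{\mathcal M}^2+t)g_t+Ce^{-c/t}$ suffices, and it follows from the heat kernel comparison theorems [Ch, Chapter VIII]. We do not claim that our examples satisfy (C4) itself with uniform constants.

### 1.3 Two main results

Set
$$\varepsilon_n(j)=n^{-2/d}\Big(\frac{(j\wedge j_*)^{1-1/d}}{n}\Big)^{2/(d+4)},\qquad j_*=n^{\frac{2d+4}{2d+3}}.$$
Note that $\varepsilon_n(j_*)=j_*^{-2/d}$. In both theorems, $C$ and $n_0$ depend only on $d$ and $\tau$.

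**Theorem 1.** *Grant Assumption 1. Let $n\ge n_0$, $p\ge n^6$ and $J\ge2$. Then, for all estimators $\hat\mu_1,\dots,\hat\mu_J$,*
$$\sup_{\mathcal M\in\mathbb M_p}\mathbb P\Big(\max_{j\le J}\frac{|\hat\mu_j-\mu_j|}{1+\mu_j}\ge\frac{\varepsilon_n(J)}{\log^Cn}\Big)\ge\frac13.$$

**Theorem 2.** *Grant Assumption 1. For $n\ge n_0$ and every $p$, there are estimators such that, for every $\mathcal M\in\mathbb M_p$, with probability at least $1-1/n$,*
$$\forall\,j\le n^2,\qquad|\hat\mu_j-\mu_j|\le C(1+\mu_j)\,\varepsilon_n(j)\log^5n.$$

Uniformly in $p$ and up to logarithms, the optimal relative error is therefore $n^{-a}$, with the following exponents.

| Number of eigenvalues | Exponent $a$ | Value for $d=4$ |
|---|---|---|
| $J\ge2$ fixed | $\frac{4(d+2)}{d(d+4)}$ | $3/4$ |
| $J=n$ | $\frac{2(d+5)}{d(d+4)}$ | $9/16$ |
| $j_*\le J\le n^2$ | $\frac{4(d+2)}{d(2d+3)}$ | $6/11$ |

The factor $J^{1-1/d}$ is the order of the multiplicity of the $J$th eigenvalue of the sphere, and the manifolds in Theorem 1 are $C^2$-small perturbations of $\mathbb S$. All the exponents exceed $2/d$, the exponent for reconstructing the manifold itself [AL]. In particular, the first $n^2$ eigenvalues can be estimated polynomially more accurately than the manifold, whereas (1.1) gives no relative accuracy at $j=n$.

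We do not prove the lower bound for fixed $p$, and we do not treat $d\le3$. The estimator uses $d$ and $\tau$ and is not meant to be computationally efficient.

### 1.4 Proof map

The lower bound follows the chain
$$\text{sample}\ \overset{(1)}{\longleftarrow}\ \text{Gram matrix}\ \overset{(2)}{\longleftarrow}\ \text{Gaussian observations at close pairs}\ \overset{(3)}{\longleftarrow}\ \text{spiked priors}.$$
In (1), we realize a prescribed metric by small wrinkles, as in Nash's work [Na], but construct them as the feature map of a kernel. In (2), coarse wrinkles act as noise for fine ones. In (3), we split a multiple eigenvalue in two different ways that produce almost the same observations.

Step (3) uses moment matching, which is classical for non-smooth functionals [LNS] and has been used for spectra in [KV]. Our mixtures have dependent coordinates, so the usual product argument is not available. We replace it by Barvinok's interpolation idea [Ba], and obtain the required analyticity, in approximate form, from Parisi's complex Langevin equation [Pa].

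For the upper bound, we correct a pilot estimator by a U-statistic, in the spirit of [CD]. The statistic uses unusually close pairs of observations, a device known from variance estimation in regression [SGWH, DMRW]. Its fluctuations are controlled by a relative perturbation argument of the type used in [JW, W].

**Further notation.** Throughout, $L=\log n$, $h=n^{-1/d}$, $m=2\lceil L^2\rceil$, and $n$ is large. Constants $c,C>0$ depend only on $d$, $\tau$ and orders of differentiation. All $o(1)$ terms are uniform, and $O(n^{-\infty})$ means $O(n^{-k})$ for every $k$. We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $\|\cdot\|$ for operator norms and $L^2$ norms of functions, and $\|\cdot\|_{S_q}$ for Schatten norms. We fix a smooth $\sigma:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. For symmetric matrices,
$$\pm T\preceq B\quad\Longrightarrow\quad T=B^{1/2}UB^{1/2}\text{ with }U=U^\top,\ \|U\|\le1,\quad\text{and}\quad T^2\preceq\|B\|B.\tag{1.2}$$

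## 2 Spiked Gaussian mixtures

### 2.1 Matching power sums

**Theorem 3.** *Let $N,D\le n^3$. For $i\le N$, let $s_i\in[0,1]$, and let $T_i,B_i$ be symmetric $D\times D$ matrices with*
$$\pm T_i\preceq B_i,\qquad\operatorname{tr}B_i\le1,\qquad\Big\|\sum_is_iB_i\Big\|\le L^{-10}.$$
*For $\alpha\in[-1,1]^m$, let $P_\alpha$ be the law of*
$$Y_i=\sqrt{s_i}\sum_{k=1}^m\alpha_k\,g_k^\top T_ig_k+Z_i,\qquad i\le N,$$
*where $g_k\sim N(0,I_D)$ and $Z\sim N(0,I_N)$ are independent. If $\alpha,\beta\in[-1,1]^m$ satisfy $\sum_k\alpha_k^r=\sum_k\beta_k^r$ for all $1\le r<m$, then $\operatorname{TV}(P_\alpha,P_\beta)=o(1)$.*

*Proof.* **Truncation.** Write $g=(g_1,\dots,g_m)$, factor $T_i=B_i^{1/2}U_iB_i^{1/2}$ as in (1.2), and set
$$W_i=I_m\otimes B_i^{1/2},\qquad\mathbf U_i=\operatorname{diag}(\alpha)\otimes U_i,\qquad q_i(z)=z^\top\mathbf U_iz,$$
$$T(Y)=\sum_i\sqrt{s_i}\,Y_iT_i,\qquad\mathbf T=\operatorname{diag}(\alpha)\otimes T(Y).$$
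Given $g$, the mean $\theta$ of $Y$ satisfies $\theta_i=\sqrt{s_i}\,q_i(W_ig)$ and $\langle Y,\theta\rangle=g^\top\mathbf Tg$. Let
$$\Omega=\{g\in\mathbb C^{mD}:\max_i|W_ig|\le L^2\},\qquad\Omega'=\{Y:\|T(Y)\|\le1/L\}.$$
Since $\|W_i\|\le1$ and $|W_i|^2\le m$, we have $g\in\Omega$ with probability $1-o(1)$. On this event $\|T(\theta)\|\le L^{-6}$. Also $\mathbb E\|T(Z)\|\le CL^{-9/2}$, by (1.2) and Lemma 6(a). Hence
$$\mathbb P(g\in\Omega,\ Y\in\Omega')=1-o(1).\tag{2.1}$$

Fix $Y\in\Omega'$. For complex $z$, with $|z|$ the Hermitian norm and $x=|z|^2/(8L^4)$, put
$$a_i(z)=\sigma(x)q_i(z)^2,\qquad b_i(z)=4\sigma(x)q_i(z)\mathbf U_iz+\frac{\sigma'(x)}{4L^4}q_i(z)^2z.$$
Both functions are holomorphic on $|z|<2L^2$. The map $b_i$ is odd and $CL^4$-Lipschitz, and it equals $\nabla a_i$ on real vectors. For complex $|\zeta|\le3$, define
$$V_\zeta(g)=\zeta g^\top\mathbf Tg-\frac{\zeta^2}2\sum_is_ia_i(W_ig),\qquad b_\zeta(g)=2\zeta\mathbf Tg-\frac{\zeta^2}2\sum_is_iW_ib_i(W_ig).$$
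Then $b_\zeta$ is odd, and its Lipschitz constant is at most $6/L+CL^4\|\sum_i s_iW_i^2\|\le1/2$.

Let $\mathcal Z_\alpha(\zeta)=\mathbb E_ge^{V_\zeta(g)}$. For real $\zeta$, let $\pi_\zeta$ be the law with density $e^{V_\zeta}/\mathcal Z_\alpha(\zeta)$ with respect to the standard Gaussian law.

**The complex Langevin equation.** Let $\mathsf B$ be a two-sided Brownian motion in $\mathbb R^{mD}$, and define stationary processes by
$$G_t^{0}=\sqrt2\int_{-\infty}^te^{u-t}\,d\mathsf B_u,\qquad G_t^{k+1}=G_t^0+\int_{-\infty}^te^{u-t}b_\zeta(G_u^k)\,du.$$
By contraction, $G_0^k$ converges in $L^4$, uniformly in $\zeta$, and $\|G_0^k\|_{L^4}\le n^C$. For real $\zeta$, the limit is the stationary solution of $dG=(-G+\nabla V_\zeta(G))dt+\sqrt2\,d\mathsf B$, so its marginal law is $\pi_\zeta$.

For every complex $|\zeta|\le3$, $G_0^k$ is an odd function of $\mathsf B$, hence centered. A Cameron–Martin shift of norm one changes $G^0$ by at most $1$, uniformly in time. By induction it changes $G^k$ by at most $2$. The Gaussian Poincaré and concentration inequalities [Bo] now give $\mathbb E|W_iG_0^k|^2\le8m$ and
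$$\mathbb P(G_0^k\notin\Omega)\le e^{-cL^4}.\tag{2.2}$$
In particular, $\pi_1(\Omega)=1-o(1)$.

Each iterate is smooth in $(\operatorname{Re}\zeta,\operatorname{Im}\zeta)$. Differentiating the recursion gives $\|\nabla_\zeta G_0^{k+1}\|_{L^4}\le\frac12\|\nabla_\zeta G_0^k\|_{L^4}+n^C$, so these norms are at most $2n^C$. The drift is holomorphic in $\zeta$, and it is holomorphic in $g$ near $\Omega$. The chain rule therefore gives, with $\bar\partial=\partial/\partial\bar\zeta$,
$$\|\bar\partial G_0^{k+1}\|_{L^2}\le\tfrac12\|\bar\partial G_0^k\|_{L^2}+\|1_{\{G_0^k\notin\Omega\}}\nabla_\zeta G_0^k\|_{L^2}.$$
By (2.2), $\|\bar\partial G_0^k\|_{L^2}\le e^{-cL^4}$ for all $k$. In the same way, $F^k(\zeta)=\mathbb E(\partial_\zeta V_\zeta)(G_0^k)$ satisfies $|F^k|\le n^C$ and $|\bar\partial F^k|\le e^{-cL^4}$.

On $[-1,1]$, $F^k$ converges uniformly to $(\log\mathcal Z_\alpha)'$. Taking $k$ large and applying the Cauchy–Pompeiu formula, we obtain a holomorphic function $f_\alpha$ on $|\zeta|<3$ with
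$$|f_\alpha|\le n^C,\qquad|f_\alpha-(\log\mathcal Z_\alpha)'|\le e^{-cL^4}\quad\text{on }[-1,1].\tag{2.3}$$

**Interpolation.** We have $|V_\zeta(g)|\le|\zeta|(|g|^2+n^C)$. So there is $\zeta_0=n^{-C}$ such that $\mathcal Z_\alpha$ is holomorphic and within $1/2$ of $1$ on $|\zeta|\le\zeta_0$.

The function $\mathcal Z_\alpha(\zeta)$ depends only on $\zeta\alpha$ and is invariant under permutations of $\alpha$. Its $r$th Taylor coefficient is thus a symmetric polynomial of degree $r$ in $\alpha$, hence a polynomial in the first $r$ power sums. It follows that $\log\mathcal Z_\alpha-\log\mathcal Z_\beta$ vanishes to order $m$ at zero. By the Schwarz lemma and (2.3), the function $f=f_\alpha-f_\beta$ satisfies $|f|\le e^{-cL^3}$ on $I=[-\zeta_1,\zeta_1]$, where $\zeta_1=\zeta_0/n$.

The Green function $\log|\zeta/\zeta_1+\sqrt{\zeta^2/\zeta_1^2-1}|$ of $\mathbb C\setminus I$ is at least $\log(5/\zeta_1)$ on $|\zeta|=3$ and at most $\log(2/\zeta_1)$ on $[0,1]$. Hence the harmonic measure of $I$ in the slit disc is at least $c/L$ on $[0,1]$. The two-constants theorem gives $|f|\le n^Ce^{-cL^2}$ on $[0,1]$. Integrating (2.3), we get $\mathcal Z_\alpha(1)=(1+o(1))\mathcal Z_\beta(1)$, uniformly on $\Omega'$.

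Finally, $V_1=\langle Y,\theta\rangle-|\theta|^2/2$ for real $g\in\Omega$. So the density of $P_\alpha$ with respect to $N(0,I_N)$ is at least $1_{\Omega'}\mathcal Z_\alpha(1)\pi_1(\Omega)$. This minorant has mass $1-o(1)$ by (2.1), and it equals $1+o(1)$ times the corresponding minorant for $\beta$. ∎

We apply Theorem 3 to
$$\alpha_k=\cos\frac{2\pi k}m,\qquad\beta_k=\cos\frac{(2k+1)\pi}m.\tag{2.4}$$
Their power sums agree, because $\sum_k\cos^r(x+2\pi k/m)$ does not depend on $x$ for $r<m$. Since $m$ is even, $\max_k|\alpha_k|=1$ and $\max_k|\beta_k|=\cos(\pi/m)$.

### 2.2 Spikes from random spherical harmonics

Let $\phi_1,\dots,\phi_D$ be an orthonormal basis of the harmonics of degree $\nu\ge1$ on $\mathbb S$, with eigenvalue $\mu$. Then $D\asymp\nu^{d-1}$ and $\mu\asymp\nu^2$. The vector fields $v_a=\mu^{-1/2}\nabla\phi_a$ are orthonormal in $L^2$.

Let $P_y$ be the projection onto $T_y\mathbb S$. For a symmetric $(d+1)\times(d+1)$ matrix $E$, and a field $A$ of such matrices, write
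$$E^\circ(y)=P_yEP_y-\tfrac1d\operatorname{tr}(P_yE)P_y,\qquad M[A]=\Big(\int_{\mathbb S}\langle Av_a,v_b\rangle\Big)_{a,b\le D}.$$
Clearly $\|M[A]\|\le\sup\|A\|$. For $g\in\mathbb R^D$, set
$$v_g=D^{-1/2}\sum_ag_av_a,\qquad A_g=(v_gv_g^\top)^\circ,\qquad M_g=M[A_g].$$
By Jensen's inequality,
$$g^\top M_gg=D(1-\tfrac1d)\int|v_g|^4\ge(1-\tfrac1d)|g|^4/D.\tag{2.5}$$

If $g$ is standard Gaussian, then $v_g(y)\sim N(0,P_y/d)$ by symmetry, so $\mathbb EA_g=0$. The components of $v_g$ are sums of harmonics of degrees $\nu\pm1$. Bernstein's inequality for polynomials gives $\operatorname{Lip}(v_g)\le C\nu\|v_g\|_{L^\infty}$. Consequently, $\|v_g\|_{L^\infty}$ is at most twice the maximum over a net of $C\nu^d$ points.

**Lemma 1.** *There is $C_0$ such that, for $\nu\ge L^{C_0}$, there is $\kappa\ge1/2$ with the following property. If $g_1,\dots,g_m$ are independent standard Gaussian vectors, then with probability $1-o(1)$, for all $\alpha\in[-1,1]^m$,*
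$$\Big\|\sum_k\alpha_kM_{g_k}\Big\|=\kappa\max_k|\alpha_k|+O(m^{-3}).$$

*Proof.* Let $\kappa=\mathbb E\|M_g\|$, which is at least $1/2$ by (2.5).

*Concentration.* For a unit vector $u$, Sogge's bound [So1] gives $\|\sum_au_av_a\|_{L^4}^4\le C\nu^{d-2}$. Hence
$$|\nabla_g(u^\top M_gu)|\le C\|v_g\|_{L^\infty}D^{-1/2}\nu^{(d-2)/2}.$$
The Gaussian Poincaré inequality yields $\operatorname{Var}\|M_g\|\le C\nu^{-1}\log\nu$.

*Second moment.* The kernel $\mathcal K(y,y')=D^{-1}\sum_av_a(y)v_a(y')^\top$ satisfies
$$|\mathcal K|\le C(1+\nu\varrho)^{-(d-1)/2},\qquad\varrho=|y-y'|\wedge|y+y'|.$$
This follows by differentiating the addition formula twice and using the standard bounds for Jacobi polynomials [Sz, Theorem 7.32.2].

Write $M_g=\sum_{a,b}g_ag_bT_{ab}$ with $T_{ab}=T_{ba}$. Then $\sum_aT_{aa}=0$. Moreover, $(T_{ab})_{ce}=D^{-1}\int\Upsilon(v_a,v_b,v_c,v_e)$ for a bounded four-linear form $\Upsilon$. Since $2(d-1)>d$,
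$$\operatorname{tr}\sum_{a,b}T_{ab}^2\le CD^2\iint|\mathcal K|^4\le CD^2\nu^{-d}.$$
The matrix $\mathbb EM_g^2=2\sum T_{ab}^2$ commutes with the irreducible action of the orthogonal group, so it is scalar. Hence $\mathbb EM_g^2\preceq C\nu^{-1}I$.

*Schatten norm.* The block matrix $(T_{ab})_{a,b}$ equals $\mathcal W^*\mathcal U\mathcal W$, where $\|\mathcal U\|\le C$ and $\mathcal W$ maps $e_a\otimes e_c$ to $D^{-1/2}v_a\otimes v_c\in L^2$. The kernel of $\mathcal W\mathcal W^*$ is $D\,\mathcal K\otimes\mathcal K$, which is bounded by $C\varrho^{1-d}$. The $2d$-fold iterate of the kernel $\varrho^{1-d}$ is bounded, so $\|\mathcal W\mathcal W^*\|_{S_{2d}}\le C$. Lemma 6(c) now gives
$$\mathbb E\|M_g\|_{S_{2d}}^{2d}\le C(D\nu^{-d}+1)\le C.$$

*Almost orthogonality.* Let $g'$ be an independent copy of $g$. At most $t^{-2d}\|M_{g'}\|_{S_{2d}}^{2d}$ eigenvalues of $M_{g'}$ exceed $t$ in modulus. If $\Pi$ projects onto their eigenvectors, then $\mathbb E_g|M_g\Pi|^2\le C\operatorname{rank}(\Pi)/\nu$. Therefore
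$$\mathbb E\|M_gM_{g'}\|\le C(t+t^{-d}\nu^{-1/2})\le C\nu^{-c}$$
for a suitable $t$.

If $C_0$ is large, then with probability $1-o(1)$ we have $|\|M_{g_k}\|-\kappa|\le m^{-8}$ and $\|M_{g_k}M_{g_l}\|\le m^{-8}$ for all $k\ne l$. The upper bound in the lemma follows from the Cotlar–Stein lemma. The lower bound follows from $\|(\sum_l\alpha_lM_{g_l})M_{g_k}\|\ge|\alpha_k|\|M_{g_k}\|^2-m^{-7}$. ∎

## 3 Wrinkled spheres

In this section, $1\le\nu\le L^{-9}j_*^{1/d}$ and $\ell=h(D/n)^{1/(d+4)}$. Then
$$h^2\le\ell\le n^{-c}h,\qquad\nu\ell\le CL^{-9},\qquad\nu h^4\le n^{-c}\ell^2.\tag{3.1}$$
Indeed, $\ell\le Cj_*^{-1/d}$, and $\nu h^4/\ell^2\asymp(h^8\nu^{6-d})^{1/(d+4)}$ with $\nu\le h^{-2}$.

### 3.1 Realizing a metric by a feature map

Let $\mathcal R=\{2^k\ell:k\ge0\}\cap(0,h]$. For $r\in\mathcal R$, choose a maximal $r/2$-separated set $(x_Q)_{Q\in\mathcal Q_r}$ in $\mathbb S$. Normalize the functions $\sigma(|\cdot-x_Q|/r)$ to a partition of unity $(\psi_Q)_{Q\in\mathcal Q_r}$. For a family $\Xi=(\Xi_Q)$ of symmetric $(d+1)\times(d+1)$ matrices, set
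$$A_r=L^{-3}r^2\sum_{Q\in\mathcal Q_r}\psi_Q\Xi_Q^\circ,\qquad A=A(\Xi)=\sum_{r\in\mathcal R}A_r.$$
Since $A$ is trace-free, the metric $e^A$ has the round volume form. Define
$$S_r(y,y')=\sigma\Big(\frac{|y-y'|}r\Big)\frac{A_r(y)+A_r(y')}2,\qquad\mathcal E[S](y,y')=-\tfrac12(y-y')^\top S(y,y')(y-y').$$
For $y\in\mathbb S^n$, let $\mathcal D_y(\Xi)=\big(\sum_{r\in\mathcal R}\mathcal E[S_r](y_i,y_k)\big)_{i<k}$. This vector is linear in $\Xi$.

**Lemma 2.** *Let $p\ge n^6$ and $\max_Q|\Xi_Q|\le L$. There is a random manifold $\mathcal M_\Xi\in\mathbb M_p$ with the following properties.*

*(i) It is isometric to $\mathbb S$ with a metric $e^A+O(n^{-\infty})$.*

*(ii) Let $y$ be uniform on $\mathbb S^n$. Up to $o(1)$ in total variation, a sample of size $n$ from $\mathcal M_\Xi$ can be generated from $(y,\mathcal D_y(\Xi))$ by a Markov kernel that does not depend on $\Xi$.*

*Proof.* **The nonlinear remainder.** Put $r_0=h^2/L$ and $A_{r_0}=e^A-I-A$, and define $S_{r_0}$ as above. For all $r\in\mathcal R\cup\{r_0\}$, we have $|\nabla^kA_r|\le CL^{-2}r^{2-k}$. Let $S$ be the sum of $S_r$ over these scales, of which there are at most $L$. Then $S(y,y)=e^{A(y)}-I$.

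**A dominating kernel.** We identify kernels with integral operators on $L^2(\mathbb S)$. The kernel of $(I+r^2H)^d\mathcal E[S_r](I+r^2H)^d$ is bounded by $CL^{-2}r^4$ and supported in $|y-y'|\le r$. Schur's test gives
$$\pm\mathcal E[S]\preceq K_0:=CL^{-2}\sum_rr^{d+4}(I+r^2H)^{-2d}.$$
Since $\operatorname{tr}(I+r^2H)^{2-2d}\le Cr^{-d}$, we have $\operatorname{tr}((I+H)^2K_0)\le C/L$.

**Finite rank.** Let $N_0=\lceil h^{-5}\rceil$. Project $S$, in both variables, onto the polynomials of degree at most $N_0$, and call the result $\tilde S$. The derivative bounds give $\tilde S-S=O(n^{-\infty})$ uniformly.

Let $\Gamma(y,y')=\sum\Gamma_{ab}e_a(y)e_b(y')$, where $(e_a)$ is an orthonormal basis of these polynomials and $(\Gamma_{ab})$ is a GOE matrix. We condition on $\max|\Gamma_{ab}|\le L$, at a cost of $o(1)$ in total variation. With a scalar $c_\Xi=O(n^{-\infty})$ to be chosen, set
$$S'=\tilde S+\big(c_\Xi+n^{-C_2}|y-y'|^2\Gamma(y,y')\big)I,$$
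$$K_1=\Pi K_0+n^{-C_1}\Pi,\qquad K=K_1+\mathcal E[S'].$$
Here $\Pi$ projects onto the polynomials of degree at most $N_0+4$, and has rank $q\le Cn^5$. Choose $C_1$ so that $\operatorname{tr}((I+H)^2K_1)=o(1)$. Then choose $C_2$ so that $\|\mathcal E[S'-S]\|\le n^{-C_1}$. Since $\mathcal E[S']=\Pi\mathcal E[S']\Pi$, we obtain $0\preceq K\preceq2K_1$.

**The embedding.** Let $\Phi:\mathbb S\to\mathbb R^q$ be a polynomial map with $\langle\Phi(y),\Phi(y')\rangle=K(y,y')$. The derivatives of $\Phi$ are bounded pointwise by $\sqrt2$ times those of the feature map of $K_1$. The norms of the latter are constant in $y$, by rotation invariance. Integrating them gives
$$\|\Phi\|_{C^2}^2\le C\operatorname{tr}((I+H)^2K_1)=o(1).$$
The feature map of $K_1$ induces $\kappa_0$ times the round metric, for some $\kappa_0=o(1)$. With $O$ Haar distributed on $O(q)$, set
$$F(y)=\big(\sqrt{1-\kappa_0}\,y,\ O\Phi(y)\big),\qquad\mathcal M_\Xi=F(\mathbb S).$$

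The metric induced by $\Phi$ is the mixed second derivative of $K$ on the diagonal. So the metric induced by $F$ is the tangential part of
$$I+S'(y,y)=e^A+c_\Xi I+O(n^{-\infty}).$$
It does not depend on $\Gamma$. We can therefore choose $c_\Xi=O(n^{-\infty})$, depending only on $\Xi$, so that the volume is one. This proves (i).

Furthermore, $|F(y')-F(y)|^2\ge(1-\kappa_0)|y'-y|^2$ and
$$|F(y')-F(y)-dF(P_y(y'-y))|\le\Big(\frac1{2R_d}+o(1)\Big)|y'-y|^2.$$
By the criterion (A.1), the reach is at least $R_d-o(1)\ge\tau$.

**The sample.** The preimages $y_i=F^{-1}(X_i)$ have density $1+O(n^{-\infty})$, so we may take them uniform. They are $r_0$-separated with probability at least $1-Cn^2r_0^d=1-o(1)$. Because of $O$, the sample can be generated from $y$ and the Gram matrix $(K(y_i,y_k))$.

The kernel $K_1$ is known, and $\mathcal E[S']$ vanishes on the diagonal. On separated points, $S_{r_0}$ does not contribute. The remaining entries are therefore
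$$\mathcal D_y(\Xi)_{ik}+O(n^{-\infty})-\tfrac12n^{-C_2}|y_i-y_k|^4\Gamma(y_i,y_k),\qquad i<k,\tag{3.2}$$
where the middle term does not depend on $\Gamma$.

The polynomials $(1-|\cdot-y_i|^2/(4R_d^2))^{N_0}$ have degree $N_0$ on $\mathbb S$, are bounded by one, and equal $\delta_{ik}+O(n^{-\infty})$ at $y_k$. Thus the matrix $(e_a(y_i))$ has $n$ singular values that are at least $1/(2\sqrt n)$. For unconditioned $\Gamma$, the last term of (3.2) is hence a Gaussian vector with covariance at least $n^{-C}I$. Deleting the middle term changes the law by $o(1)$, which proves (ii). ∎

### 3.2 The information in close pairs

Let $\Xi=\xi+\theta$, where $\xi$ is standard Gaussian and $\theta$ is supported on $\mathcal Q_\ell$. For $Q\in\mathcal Q_\ell$, let $R_Q$ be the distance from $x_Q$ to the third nearest point of $y$. Set
$$w_Q=\min\{1,\ \ell^4/(R_Q\wedge h)^4\}$$
if $B(x_Q,2\ell)$ contains at least two points of $y$, and $w_Q=0$ otherwise.

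**Lemma 3.** *There is $C_3$ such that, given $y$, the vector $\mathcal D_y(\xi+\theta)$ can be generated from $(\sqrt{C_3w_Q}\,\theta_Q+Z_Q)_{Q\in\mathcal Q_\ell}$ by a Markov kernel that does not depend on $\theta$. Here the $Z_Q$ are independent and standard Gaussian.*

*Proof.* We construct a linear map $\theta\mapsto\delta$ with
$$\mathcal D_y(\delta)=\mathcal D_y(\theta),\qquad|\delta|^2\le C_3\sum_Qw_Q|\theta_Q|^2.\tag{3.3}$$
The coefficient $\theta_Q$ affects only pairs in $B(x_Q,2\ell)$. If $w_Q=0$, discard it. If $w_Q>0$ and $R_Q\le100\ell$, keep it.

Otherwise, the ball contains exactly two points $y_i,y_k$. Let $r$ be the largest scale not exceeding $(R_Q\wedge h)/10$, so that $r\ge8\ell$. Let $v=(y_i-y_k)/|y_i-y_k|$. Replace $\theta_Q$ by the matrix $t\,vv^\top$, placed on every $Q'\in\mathcal Q_r$ with $\psi_{Q'}(y_i)+\psi_{Q'}(y_k)>0$.

These coefficients affect only pairs in $B(x_Q,4r)$, hence only the entry $(i,k)$. Their contribution to it is
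$$-\tfrac14L^{-3}r^2\,t\,|y_i-y_k|^2(1-\tfrac1d)\big(|P_{y_i}v|^4+|P_{y_k}v|^4\big).$$
This equals the contribution of $\theta_Q$ for a linear choice of $t$ with $|t|\le C(\ell/r)^2|\theta_Q|$.

Each $Q$ uses boundedly many $Q'$. Conversely, if $Q'$ is used, then the support of $\psi_{Q'}$ contains at most two points of $y$. Every $x_Q$ that uses it lies within $2\ell$ of one of them, so there are boundedly many such $Q$. This proves (3.3).

Hence $\delta=\mathsf C(\sqrt{C_3w_Q}\,\theta_Q)_Q$ for a contraction $\mathsf C$. Apply $\mathsf C$ to the observations and add independent Gaussian noise with covariance $I-\mathsf C\mathsf C^\top$. The result has the law of $\xi+\delta$, and we apply $\mathcal D_y$ to it. ∎

For $Q\in\mathcal Q_\ell$, let $\bar\psi_Q=\psi_Q/\int\psi_Q$, and define $B_Q$ by $g^\top B_Qg=\int\bar\psi_Q|v_g|^2$. Then $\operatorname{tr}B_Q=1$ and $\sum_QB_Q\preceq C(\ell^dD)^{-1}I$.

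**Lemma 4.** *With probability $1-o(1)$, we have $\|\sum_Qw_QB_Q\|\le CL^2$.*

*Proof.* The weights increase when points are added. We may therefore replace $y$ by a Poisson process of intensity $2n$. We have $\mathbb P(w_Q>0)\le C(n\ell^d)^2$, and $\mathbb P(w_Q>0,R_Q\le t)\le C(n\ell^d)^2(t/h)^d$ for $t\ge2\ell$. Summing over dyadic $t$ and using $d\ge4$ gives
$$\mathbb Ew_Q\le CL(n\ell^d)^2(\ell/h)^4=CL\ell^dD.$$
Thus $\|\sum_Q\mathbb Ew_QB_Q\|\le CL$.

Group the points $x_Q$ by the Voronoi cells of a maximal $h$-separated set. The sum over a group depends only on the process in a ball of radius $Ch$, and its norm is at most $C$ times the number of points in that ball. With probability $1-o(1)$, all these numbers are at most $L$. Replace a group sum by zero when this fails for its ball. The groups fall into boundedly many classes with disjoint balls, and Lemma 6(b) applies to each class. ∎

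## 4 Proofs of the main results

### 4.1 Proof of Theorem 1

Let $j_0$ be the number of eigenvalues of $\mathbb S$ below the eigenvalue $\mu$ of degree $\nu$. Choose the largest $\nu\le L^{-9}j_*^{1/d}$ with $j_0+D\le J$. Assume first that it exists and that $\nu\ge L^{C_0}$. Since $j_0+D\asymp\nu^d$, we have $\ell^2\ge L^{-C}\varepsilon_n(J)$.

The first prior is $\mathcal M_{\xi+\theta}$, where
$$\theta_Q=L^{-7}\sum_{k=1}^m\alpha_k\int\bar\psi_QA_{g_k},\qquad Q\in\mathcal Q_\ell,$$
and $\alpha$ is given by (2.4). The second prior uses $\beta$ in place of $\alpha$. With probability $1-o(1)$, we have $\max_k\|v_{g_k}\|_{L^\infty}\le L$ and $\max_Q|\xi_Q+\theta_Q|\le L$. Outside this event, we take the manifold to be $\mathbb S$.

**Reduction to a Gaussian mixture.** *The laws of the sample under the two priors are within $o(1)$ in total variation.*

*Proof.* Fix $y$ in the event of Lemma 4. In an orthonormal basis of the symmetric matrices, each coordinate of $\int\bar\psi_QA_g$ has the form $g^\top Tg$ with $\pm T\preceq B_Q$. So the observations in Lemma 3 are those of Theorem 3, with weights $s_i=C_3L^{-14}w_Q$. Their number is at most $C\ell^{-d}\le n^3$, and $\|\sum s_iB_i\|\le CL^{-12}$. The claim follows from Theorem 3 and Lemmas 2 and 3. ∎

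**Reduction to a spiked matrix.** *With probability $1-o(1)$, the numbers $1-\mu_j/\mu$, $j_0<j\le j_0+D$, agree with the ordered eigenvalues of $L^{-10}\ell^2\sum_k\alpha_kM_{g_k}$ up to $O(L^{-15}\ell^2)$. The same holds for $\beta$.*

*Proof.* We have $\|A\|\le h^2$ pointwise. By Lemma 2(i), up to a factor $1+O(h^4)$, the $\mu_j$ are the eigenvalues of the form $\int\langle(I-A)\nabla u,\nabla u\rangle$ on $L^2(\mathbb S)$.

Write $u=u_1+u_2$, where $u_1$ is the component of degree $\nu$. The terms of $\int\langle A\nabla u,\nabla u\rangle$ that involve $u_2$ are bounded in modulus by
$$C\nu h^4\|\nabla u_1\|^2+(c/\nu+h^2)\|\nabla u_2\|^2.$$
The relative gaps around $\mu$ are of order $1/\nu$, and $h^2=o(1/\nu)$. For small $c$, the min–max principle shows that the numbers $1-\mu_j/\mu$ are the eigenvalues of $M[A]$ up to $O(\nu h^4)$. This error is negligible by (3.1).

Next, $M[A(\xi)]$ is a Gaussian series. For $|E|\le1$, we have $\pm M[\psi_QE^\circ]\preceq M[\psi_QI]$. At scale $r$, the matrices $M[\psi_QI]$ have trace at most $CDr^d$ and sum to $I$. By (1.2) and Lemma 6(a),
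$$\mathbb E\|M[A(\xi)]\|\le C\sum_{r\in\mathcal R}r^2\sqrt{Dr^d}\le Ch^2\sqrt{D/n}=C\ell^2(\ell/h)^{d/2}.$$
This is negligible as well.

Finally, $A_{g_k}=A_{g_k}^\circ$ is $C\nu L^2$-Lipschitz. Hence
$$A(\theta)=L^{-10}\ell^2\Big(\sum_k\alpha_kA_{g_k}+O(m\nu\ell L^2)\Big),$$
and $m\nu\ell L^2\le CL^{-5}$ by (3.1). ∎

**Conclusion.** By Lemma 1, with probability $1-o(1)$ under the first prior,
$$\max_{j_0<j\le j_0+D}|1-\mu_j/\mu|=L^{-10}\ell^2\big(\kappa+o(L^{-4})\big).$$
Under the second prior, $\kappa$ is replaced by $\kappa\cos(\pi/m)$. These values differ by at least $cL^{-14}\ell^2$.

Suppose that an estimator had relative error below a small multiple of $L^{-14}\ell^2$ with probability at least $2/3$, for every $\mathcal M\in\mathbb M_p$. It would give a test between the two priors with both errors at most $1/3+o(1)$. This contradicts the first reduction.

In the remaining case $J\le L^C$, so it suffices to treat $\mu_2$. Take $\nu=1$, and compare $\theta=0$ with $\theta_Q=L^{-7}\int\bar\psi_QA_g$ for a fixed $g$ with $|g|^2=D=d+1$. Taking traces in Lemma 4 gives $\sum_Qw_Q|\theta_Q|^2=o(1)$. By Lemmas 2 and 3, the two laws of the sample are within $o(1)$. By the proof of the second reduction and (2.5), the two values of $\mu_2$ differ by at least $cL^{-10}\ell^2$. The same testing argument completes the proof. ∎

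### 4.2 Proof of Theorem 2

Split the sample into three blocks of size $n'=\lfloor n/3\rfloor$. Let $\bar h=(L^2/n)^{1/d}$, so that $\bar h^2\le Lh^2$. With probability at least $1-n^{-2}$, the first block is $\bar h$-dense in $\mathcal M$. We condition on such a block.

Fix a countable subset of $\mathbb M_p$ that is dense for the Hausdorff distance. Let $\mathcal N$ be its first element that passes within $\bar h^2$ of every point of the first block. Let $\pi$ be the nearest point projection onto $\mathcal N$.

**Reduction to a known manifold.** *The map $\pi:\mathcal M\to\mathcal N$ is a diffeomorphism. For unit tangent vectors $v$, we have $|d\pi(v)|=1+O(\bar h^2)$ and $d\pi(v)=v+O(\bar h)$.*

*Proof.* Let $x$ belong to the first block. Let $P,P'$ be the projections onto $T_x\mathcal M$ and $T_{\pi x}\mathcal N$, and let $\vartheta=\|(I-P')P\|$. For a unit vector $v\in T_x\mathcal M$, choose a point $x'$ of the block within $\bar h$ of $\exp_x(4\bar hv)$.

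By (A.1), $v'=(x'-x)/(4\bar h)$ is within $C\bar h$ of both tangent spaces. Also $|v-Pv'|\le1/2$. Hence $\vartheta\le\vartheta/2+C\bar h$, that is, $\vartheta\le C\bar h$.

Comparing the exponential maps at $x$ and $\pi x$ now gives $|z-\pi z|\le C\bar h^2$ for all $z\in\mathcal M$. The tangent spaces at $z$ and $\pi z$ make an angle $O(\bar h)$, so the claims about $d\pi$ follow from (A.2).

If $z\ne z'$ had the same image, then $z-z'$ would be normal to $\mathcal N$ and almost tangent to $\mathcal M$, which is impossible. The image of $\pi$ is a union of components of total volume $1-o(1)$. Since each component has volume at least $c$, it is all of $\mathcal N$. ∎

Fix $j\le n^2$, and now put $D=(j\wedge j_*)^{1-1/d}$ and $\ell=\varepsilon_n(j)^{1/2}$. Then
$$\bar h^2\le\ell\le n^{-c}h,\qquad\frac Dn\le\frac D{n^2\ell^d}=\frac{\ell^4}{h^4}.\tag{4.1}$$
On $\mathcal N$, define
$$\rho(z,y)=\frac{\sigma(|z-y|/\ell)}{\int_{\mathcal N}\sigma(|z-y'|/\ell)\,dy'}.$$
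With $\odot$ the symmetrized tensor product, define the tensor field
$$\omega_{x,x'}(z)=-\tfrac12\big(|x-x'|^2-|\pi x-\pi x'|^2\big)\,d_z\rho(z,\pi x)\odot d_z\rho(z,\pi x').$$
It vanishes unless $z$ is within $\ell$ of both $\pi x$ and $\pi x'$. The previous step and the comparison of chords with arcs give $|\omega_{x,x'}|\le C\bar h^2\ell^{-2d}$.

Let $\hat e$ be the average of $\omega_{X_i,X_k'}$ over $X_i$ in the second block and $X_k'$ in the third. Its mean $e$ satisfies $|e|\le C\bar h^2$.

**Reduction to a mean.** *There is a known metric $\gamma$ on $\mathcal N$, isometric to the induced one and within a factor $1+o(1)$ of it, such that $\mu_j(\gamma+e)=(1+O(\ell^2))\mu_j(\mathcal M)$.*

*Proof.* Let $F=\pi^{-1}:\mathcal N\to\mathcal M$, and let $F_\ell(z)=\int\rho(z,y)F(y)\,dy$. Since $\int d_z\rho\,dy=0$,
$$dF_\ell(v)=\int d_z\rho(z,y)[v]\,(F(y)-F(z))\,dy.$$
On the support, $F(y)-F(z)=y-z+O(\bar h\ell)$. A computation in normal coordinates therefore gives $dF_\ell(v)=v+O(\bar h)$ for unit $v$.

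By (A.1), the component of $dF_\ell(v)$ normal to $\mathcal M$ at $F(z)$ is $O(\ell)$, and $F_\ell(z)$ is within $C\ell^2$ of $\mathcal M$. Let $\Theta$ be $F_\ell$ followed by the projection onto $\mathcal M$. By (A.2), the metric pulled back by $\Theta$ is $dF_\ell^\top dF_\ell+O(\ell^2)$. The map $\Theta$ is a covering between corresponding components, with Jacobian $1+o(1)$. Comparing volumes shows that it is a diffeomorphism.

Apply the same construction to the inclusion $\iota$ of $\mathcal N$, and let $\gamma$ be the resulting pullback metric. Thus $\gamma=d\iota_\ell^\top d\iota_\ell+O(\ell^2)$. Expanding the squares in $\omega$ and using $\int d_z\rho\,dy=0$ gives the exact identity
$$\iint_{\mathcal N\times\mathcal N}\omega_{F(y),F(y')}\,dy\,dy'=dF_\ell^\top dF_\ell-d\iota_\ell^\top d\iota_\ell.$$
The projected observations have density $1+O(\bar h^2)$, so the left side is $e+O(\bar h^4)$. Hence $\gamma+e$ is within $O(\ell^2)$ of the metric pulled back by $\Theta$. ∎

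We can now define the estimator. Let $H$ be the Laplacian of $\gamma$, let $a_0=\mu_j(\gamma)$, and let $\lambda=(1+a_0)^{1/2}\le Cj^{1/d}$. Let $V$ be the span of the eigenfunctions with eigenvalue at most $4\lambda^2$. Then $j\le\dim V\le Cn^2$. For a symmetric tensor field $f$, define a symmetric operator $E[f]$ on $V$ by
$$\langle u,E[f]u\rangle=\int\Big(-f(\nabla u,\nabla u)+\tfrac12\operatorname{tr}(f)\big(|\nabla u|^2-a_0u^2\big)\Big)d\mathrm{vol}_\gamma.$$
**The estimator $\hat\mu_j$ is the $j$th smallest eigenvalue of $H+E[\hat e]$ on $V$.** We set $\hat\mu_j=0$ if the construction is undefined.

**Reduction to a relative norm.** *Let $\Lambda=((H-a_0)^2+\lambda^2)^{1/2}$ on $V$, and let $\delta=\|\Lambda^{-1/2}E[\hat e-e]\Lambda^{-1/2}\|$. If $\delta\le1/2$, then*
$$|\hat\mu_j-\mu_j(\gamma+e)|\le C(L\lambda\delta+\lambda^2\bar h^4).$$

*Proof.* Let $a_1$ be the $j$th eigenvalue of $H'=H+E[e]$ on $V$. Then $|a_1-a_0|\le\|E[e]\|\le C\bar h^2\lambda^2$.

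For $a=a_0+O(\bar h^2\lambda^2)$, let $q_a$ be the form $\int(|\nabla u|^2-au^2)$, computed in the metric $\gamma+e$. For $u\in V$ and $u'\perp V$, Taylor expansion in $e$ gives
$$q_a(u)=\langle u,(H'-a)u\rangle+O(\bar h^4\lambda^2)\|u\|^2,$$
$$|q_a(u,u')|\le C\bar h^2\lambda\|u\|\|\nabla u'\|,\qquad q_a(u')\ge\tfrac12\|\nabla u'\|^2.$$
Thus $q_a(u+u')\ge\langle u,(H'-a)u\rangle-C\bar h^4\lambda^2\|u\|^2$. The min–max principle yields $|\mu_j(\gamma+e)-a_1|\le C\bar h^4\lambda^2$.

Since $j\le n^2$, we have $\bar h^2\lambda\le CL$. Hence $\Lambda^2\preceq2(H'-a_1)^2+CL^2\lambda^2$. The square root is operator monotone, so $\Lambda\preceq2|H'-a_1|+CL\lambda$. It follows that $H+E[\hat e]$ lies between $f_-(H')$ and $f_+(H')$, where
$$f_\pm(x)=x\pm\delta(2|x-a_1|+CL\lambda).$$
Both functions are non-decreasing, so $|\hat\mu_j-a_1|\le CL\lambda\delta$. ∎

**The stochastic error.** *With probability at least $1-n^{-4}$, we have $\delta\le CL^4\lambda\ell^2$.*

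*Proof.* Define $\mathcal B_x\succeq0$ on $V$ by
$$\langle\Lambda^{1/2}u,\mathcal B_x\Lambda^{1/2}u\rangle=\ell^{-d}\int_{|z-\pi x|\le\ell}(|\nabla u|^2+\lambda^2u^2).$$
Consider the spectral window $\sqrt H\in[k-1,k)$, where $k\le2\lambda+1$. Since $(\lambda\wedge\ell^{-1})^{d-1}\le CD$, Lemma 7 bounds the right side on this window by $C\lambda^2D\|u\|^2$. On the same window, $\Lambda\succeq c\lambda(1+|k-\lambda|)$. The Cauchy–Schwarz inequality over the windows gives the first of the bounds
$$\|\mathcal B_x\|\le CL\lambda D,\qquad\mathbb E\mathcal B_X\preceq C\lambda I.\tag{4.2}$$
The second follows from Fubini's theorem and $\Lambda\succeq\lambda$.

The operator $\Psi(x,x')=\Lambda^{-1/2}E[\omega_{x,x'}]\Lambda^{-1/2}$ satisfies
$$\pm\Psi(x,x')\preceq C\bar h^2\ell^{-d}\,1_{\{|\pi x-\pi x'|\le2\ell\}}\,\mathcal B_{x'}.\tag{4.3}$$
With probability at least $1-n^{-5}$, every ball of radius $2\ell$ contains at most $L$ points $\pi X_k'$, and $\|\sum_k\mathcal B_{X_k'}\|\le Cn\lambda$. This follows from binomial tail bounds and Lemma 6(b), since $n\ell^d\le1$ and $L^2D\le n$.

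Condition on such a third block. The operators $\Psi_i=n'^{-2}\sum_k\Psi(X_i,X_k')$ are independent, and each has at most $L$ non-zero terms. By (1.2) and (4.1)–(4.3),
$$\|\Psi_i\|\le\frac{CL^2\lambda\bar h^2D}{n^2\ell^d}\le CL^3\lambda\ell^2,\qquad\Big\|\sum_i\mathbb E\Psi_i^2\Big\|\le\frac{CL^2\lambda^2\bar h^4D}{n^2\ell^d}\le CL^4\lambda^2\ell^4.$$
By Lemma 6(b), $\sum_i\Psi_i$ is within $CL^4\lambda\ell^2$ of its conditional mean, with probability at least $1-n^{-5}$.

That mean is $n'^{-1}\sum_k\bar\Psi(X_k')$, where $\bar\Psi(x')=\mathbb E\Psi(X,x')$ satisfies $\pm\bar\Psi(x')\preceq C\bar h^2\mathcal B_{x'}$. The terms of this sum are independent and have norm at most $CL\lambda\bar h^2D/n$. Their total variance is at most $CL\lambda^2\bar h^4D/n$. A second application of Lemma 6(b) and (4.1) proves the claim. ∎

Since $\lambda\le Ch^{-2}$, we have $L^4\lambda\ell^2=o(1)$, so $\delta\le1/2$. Also $\lambda^2\asymp1+\mu_j(\mathcal M)$. The steps combine to give
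$$|\hat\mu_j-\mu_j(\mathcal M)|\le CL^5\ell^2(1+\mu_j(\mathcal M)).$$
A union bound over $j\le n^2$ proves Theorem 2. ∎

## A Appendix

### A.1 Geometric bounds

The following facts are standard. See [Fe, BLW, AKC] for the reach, [LY] for the heat kernel bound, and [BGL] for the gradient bound.

**Lemma 5.** *A closed submanifold has reach at least $\tau$ if and only if*
$$\operatorname{dist}(x'-x,T_x\mathcal M)\le|x-x'|^2/(2\tau)\qquad\text{for all }x,x'\in\mathcal M.\tag{A.1}$$
*For $\mathcal M\in\mathbb M_p$, the following hold with constants free of $p$.*

*(a) The second fundamental form and the curvature are bounded by $C$, the tangent projections are $C$-Lipschitz, and the injectivity radius is at least $c$. For $|x-x'|\le c$, we have $d_{\mathcal M}(x,x')\le|x-x'|+C|x-x'|^3$.*

*(b) Within distance $\tau/2$ of $\mathcal M$, the nearest point projection satisfies*
$$d\pi(z)=(I+O(|z-\pi z|))P_{\pi z}.\tag{A.2}$$

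*(c) For $t\le1$, we have $k_t(x,y)\le Ct^{-d/2}e^{-cd_{\mathcal M}(x,y)^2/t}$ and $|\nabla e^{-tH}u|^2\le Ce^{-tH}|\nabla u|^2$. Moreover, $1+\mu_j\asymp j^{2/d}$.*

### A.2 Concentration inequalities

Parts (a) and (b) of the next lemma are in [Tr]. Part (c) is Gaussian decoupling followed by the iterated non-commutative Khintchine inequality [Pi, Section 9.8].

**Lemma 6.** *All matrices below are symmetric of size $D$, and the $g_a$ are independent standard Gaussian variables.*

*(a) $\mathbb E\|\sum_ag_aT_a\|\le(2\log(2D)\|\sum_aT_a^2\|)^{1/2}$.*

*(b) Let $\Psi_i$ be independent, with $\|\Psi_i\|\le R$ and $\|\sum_i\mathbb E\Psi_i^2\|\le v$. With probability at least $1-2De^{-t}$,*
$$\Big\|\sum_i(\Psi_i-\mathbb E\Psi_i)\Big\|\le C(\sqrt{vt}+Rt).$$
*If all $\Psi_i\succeq0$, then $\|\sum_i\Psi_i\|\le C(\|\sum_i\mathbb E\Psi_i\|+Rt)$ with the same probability.*

*(c) If $T_{ab}=T_{ba}$, $\sum_aT_{aa}=0$ and $q\ge2$, then*
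$$\Big(\mathbb E\Big\|\sum_{a,b}g_ag_bT_{ab}\Big\|_{S_q}^q\Big)^{1/q}\le C_q\Big(\Big\|\Big(\sum_{a,b}T_{ab}^2\Big)^{1/2}\Big\|_{S_q}+\|(T_{ab})_{a,b}\|_{S_q}\Big).$$

### A.3 Eigenfunction estimates

For a fixed smooth manifold, bounds of the following type are known [So2]. We need constants that depend only on the reach, and obtain them with the multiplier of Perthame and Vega [PV].

**Lemma 7.** *Let $\mathcal M\in\mathbb M_p$ and $k\ge1$. Let $u$ be a combination of eigenfunctions with $\sqrt{\mu_i}\in[k-1,k)$ and $\|u\|=1$. Then, for every geodesic ball $B_r$,*
$$\int_{B_r}(|\nabla u|^2+k^2u^2)\le Ck^2r^d(k\wedge r^{-1})^{d-1}.$$

*Proof.* We first prove the bound $Ck^2r$. Let $c_0$ be a small constant below the injectivity radius. We may assume that $r\le c_0/2$. Let $\varrho$ be the distance to the center, and set
$$f=(H-k^2)u,\quad\mathcal L=|\nabla u|^2-k^2u^2,\quad\varphi=\frac{\sigma(\varrho/c_0)}{\varrho\vee r},\quad W=\varphi\varrho\nabla\varrho.$$
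Then $\|f\|\le2k$ and $\|\nabla u\|\le k$. Integration by parts gives
$$\int\Big(\langle\nabla_{\nabla u}W,\nabla u\rangle-\tfrac12\mathcal L\operatorname{div}W\Big)=\int f\langle W,\nabla u\rangle,\qquad\int\varphi\mathcal L=\int\varphi fu+\tfrac12\int u^2\Delta\varphi.$$
By Hessian comparison,
$$\nabla W=\varphi(I-1_{\{\varrho>r\}}\nabla\varrho\otimes\nabla\varrho)+O(1),\qquad\operatorname{div}W=(d-1)\varphi+r^{-1}1_{\{\varrho<r\}}+O(1).$$
Since $d\ge3$, we also have $\Delta\varphi\le C/\varrho$ as a measure. Hardy's inequality gives $\|u/\varrho\|\le Ck$, so the second identity yields $\int\varphi\mathcal L\le Ck^2$. The first identity then gives
$$\frac1{2r}\int_{B_r}(|\nabla u|^2+k^2u^2)\le\frac{d-1}2\int\varphi\mathcal L+Ck^2\le Ck^2.$$

Now write $u=e^{-H/k^2}u'$, where $u'$ lies in the same window and $\|u'\|\le e$. Apply Lemma 5(c), and use the bound just proved for $u'$ on balls of radius $2^i/k$. This gives the pointwise estimate
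$$|\nabla u|^2+k^2u^2\le Ck^d\sum_{i\ge0}e^{-c4^i}2^ik\le Ck^{d+1},$$
which covers the case $r\le1/k$. ∎
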